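# On the limits of explicit domain-of-attraction estimates for discrete-time polynomial systems on hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the domain of attraction of a discrete-time polynomial system can be certified by a formula in its hyperedge weights? We measure the domain by the radius $r$ of the largest attracted cube around the origin, and compare it with the row-sum radius $r_0$ of Cui, Zhang, Jardón-Kojakhmetov and Cao. For fixed dimension and order, a lower bound on $r$ is called explicit if it is definable in an o-minimal structure. This covers tensor eigenvalues, sum-of-squares programs of fixed degree, and ReLU or tanh Lyapunov networks of fixed size. For nonnegative irreducible tensors on directed uniform hypergraphs, no explicit bound is within a constant factor of $r$. The best algebraic bounds of degree $D$ lose a factor $(r/r_0)^{\Theta(1/D)}$ in the worst case. On non-uniform hypergraphs with signed weights, no explicit bound guarantees any fixed improvement on $r_0$, however conservative $r_0$ is. For every such bound and all $\varepsilon,K>0$, there is a quadratic system on six nodes with $r\ge Kr_0$ for which the bound is at most $(1+\varepsilon)r_0$. Against algebraic bounds, two nodes with positive weights suffice.

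**Index Terms:** Hypergraphs, Polynomial systems, Domain of attraction, Z-eigenvalues, O-minimal structures, Lower bounds

## I. Introduction

Group interactions in epidemics, ecosystems and reaction networks lead to polynomial dynamics whose coefficients are the adjacency tensors of a hypergraph. In these models one would like to read off from the weights how large a disturbance a stable equilibrium can absorb.

For discrete-time systems, Cui, Zhang, Jardón-Kojakhmetov and Cao [1] give two such rules. One uses a Perron-Z-eigenpair, and the other uses the absolute row sums of the tensors. Both are explicit, and both can be conservative. Exact domains are known for orthogonally decomposable tensors [2], [3]. Later work obtains guaranteed domains for continuous-time systems from tensor spectra and semidefinite programs [4]. One may therefore hope for a better formula with a guaranteed accuracy. For switched linear systems of fixed dimension this hope is justified, since sum-of-squares (SOS) programs of fixed degree approximate the joint spectral radius within any prescribed factor greater than one [5].

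The known obstructions concern either exact stability or a particular family of certificates. Kozyakin [6] showed that stability under switching is not a semialgebraic property. Ahmadi and Jungers [7] proved that Lyapunov functions of bounded complexity do not suffice in that setting. Ahmadi, Krstic and Parrilo [8] found a globally asymptotically stable quadratic vector field with no global polynomial Lyapunov function, and Zhao, Zhao and Gan [9] obtained exponential lower bounds for regional polynomial certificates. Stability of polynomial vector fields is also undecidable [10], [11]. To our knowledge, no earlier result limits the accuracy of all explicit estimates of a domain of attraction.

*Our contributions are the following.* First, for nonnegative irreducible tensors on uniform hypergraphs, we construct algebraic estimates that reduce the conservatism of [1] to an arbitrarily small power of itself, up to a constant. No explicit estimate reduces this power to zero, and its optimal order in the algebraic degree $D$ is $1/D$ (Section III). Second, for quadratic systems on non-uniform hypergraphs, we show that the row-sum rule admits no guaranteed improvement. Every estimate is at most $1+\varepsilon$ times that rule on some system where the rule is arbitrarily conservative. This holds for algebraic estimates with positive weights and at least two nodes, and for all explicit estimates with signed weights and at least six nodes (Section IV). The lower bounds are unconditional, and the examples satisfy the hypotheses of the row-sum rule. They are worst-case bounds, in which the example depends on the estimate.

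*Notation:* $\|\cdot\|$ is the maximum norm, $Q_\rho=\{x:\|x\|\le\rho\}$, $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. The $t$-th iterate of $f$ is $f^t$. Absolute values and inequalities of vectors are entrywise. We write $X\asymp Y$ if $X/Y$ stays between two positive constants.

## II. Preliminaries on tensors and explicit estimates

Let $\mathbb R^{[k,n]}$ be the space of real tensors of order $k$ and dimension $n$. For $B\in\mathbb R^{[j+1,n]}$ and $I=(i_1,\dots,i_j)$, the entry $B_{p,I}$ is the weight of the hyperedge through which the nodes in $I$ act on node $p$. We set $(Bx^j)_p=\sum_I B_{p,I}x_{i_1}\cdots x_{i_j}$.

The tensor is *reducible* if there is a nonempty proper subset $S\subset[n]$ such that $B_{p,I}=0$ whenever $p\in S$ and no index of $I$ lies in $S$. Otherwise it is *irreducible*. A tensor without zero entries is irreducible. For $n\ge2$, an irreducible tensor has no zero row.

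Fix $n,d\ge2$ and consider
$$x^+=f(x)=A_dx^d+\dots+A_2x^2+A_1x,\qquad A_j\in\mathbb R^{[j+1,n]}.\tag{1}$$
Write $A=(A_1,\dots,A_d)$ and $\Delta_{pj}=\sum_I|(A_j)_{p,I}|$. We call $A$ *admissible* if $\max_p\Delta_{p1}<1$. Let $\mathcal D(A)$ be the set of initial states whose trajectories converge to the origin. For admissible $A$, put
$$r(A)=\sup\{\rho:Q_\rho\subseteq\mathcal D(A)\},\qquad r_0(A)=\sup\Big\{\rho>0:\max_p\sum_{j=1}^d\Delta_{pj}\rho^{j-1}<1\Big\}.$$
If $\rho<r_0$, then $\|f(x)\|\le\mu\|x\|$ on $Q_\rho$ for some $\mu<1$. Hence $r_0\le r$. This is the row-sum rule of [1, Theorem 3 and Corollary 1]. For quadratic systems it reads
$$r_0=\min_p\frac{1-\Delta_{p1}}{\Delta_{p2}}.\tag{2}$$

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^m$, called *definable*, with three properties:

- It contains the semialgebraic sets.
- It is closed under finite unions, complements, products and projections.
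- Its members in $\mathbb R$ are finite unions of points and intervals.

A function is definable if its graph is. Suprema and limits of definable families are definable. The semialgebraic sets form one such structure.

**Lemma 1** ([12]–[14]). *In every o-minimal structure the following hold.*

1. *If $X\subseteq\mathbb R^m\times\mathbb R$ is definable, the number of connected components of $\{\theta:(y,\theta)\in X\}$ is bounded independently of $y$.*
2. *A definable function on a half-line $(c,\infty)$ is differentiable outside a finite set and has a limit in $[-\infty,\infty]$ at infinity.*
3. *The structure is contained in an o-minimal structure in which $\exp$ is definable.*

*Moreover, a semialgebraic function of $h>0$ either vanishes for all small $h$ or is asymptotic to $ch^\alpha$ as $h\to0$, with $c\ne0$ and $\alpha\in\mathbb Q$.*

**Definition 1.** Let $\mathcal C$ be a semialgebraic class of admissible systems. An *estimate* on $\mathcal C$ is a function $R:\mathcal C\to[0,\infty]$ with $R\le r$.

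- It is *explicit* if $\{(A,y):A\in\mathcal C,\ y<R(A)\}$ is definable in some o-minimal structure.
- It is *algebraic* if this set is semialgebraic.
- A finite algebraic estimate has *degree at most $D$* if there are finitely many nonzero polynomials $P_l(A,y)$, of degree at most $D$ in $y$, such that each $A\in\mathcal C$ satisfies $P_l(A,R(A))=0$ for some $l$.

The radius $r_0$ is an algebraic estimate. So is the radius of the largest cube certified by any Perron-Z-eigenpair in [1, Theorem 1]. Any estimate given by a fixed expression in arithmetic operations, eigenvalues, exponentials, logarithms and case distinctions is explicit.

We also use the standard fact that attraction of a cube survives small changes of the weights.

**Lemma 2.** *If $A$ is admissible and $Q_K\subseteq\mathcal D(A)$, then $Q_K\subseteq\mathcal D(A')$ for all $A'$ near $A$.*

*Proof.* Take $0<\rho<r_0(A)$. The open sets $f^{-t}(\operatorname{int}Q_\rho)$ increase with $t$ and cover $Q_K$. Thus $f^t(Q_K)\subset\operatorname{int}Q_\rho$ for some $t$. This inclusion and the inequality $\rho<r_0$ both persist near $A$. ∎

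## III. Explicit estimates on uniform hypergraphs

We first consider
$$x^+=f(x)=Ax^d,\qquad A\in\mathbb R^{[d+1,n]}\ \text{nonnegative and irreducible}.\tag{3}$$
Here $r_0=\Delta^{-1/(d-1)}$, where $\Delta$ is the largest row sum. The ratio $\Gamma=r/r_0$ measures the conservatism of the row-sum rule. The classical device of enlarging an attracted set by taking preimages gives the radii
$$r_t=\big(r_0/\|f^t(\mathbf 1)\|\big)^{1/d^t},\qquad t=0,1,2,\dots$$
The point of the next result is that the number of steps does not depend on the weights.

**Theorem 1.** *For the systems (3), the $r_t$ are algebraic estimates that increase to $r<\infty$. Moreover:*

1. *For every $\varepsilon\in(0,1]$ there is $t=t(n,d,\varepsilon)$ such that $r/r_t\le n^4\,\Gamma^\varepsilon$ for all $A$.*
2. *For every positive multiple $D$ of $d-1$ there is an algebraic estimate $R$ of degree at most $D$ such that $r/R\le n^{4+2d^n}\,\Gamma^{(d^n+1)/D}$ for all $A$.*

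*Proof.* Multiplying $A$ by a positive constant rescales $r$ and all $r_t$ by the same factor, so assume $\Delta=1$. Then $r_0=1$ and $\|f(x)\|\le\|x\|^d$, so $r_t$ is nondecreasing. Since $|f^t(x)|\le\|x\|^{d^t}f^t(\mathbf 1)$, the map $f^t$ sends $Q_\rho$ into the open unit cube when $\rho<r_t$. Hence $r_t\le r$. Conversely, if $\rho<r$, then $\|f^t(\rho\mathbf 1)\|<1$ for some $t$, which means $\rho<r_t$. Thus $r_t\uparrow r$.

Put $c_{p,I}=-\log A_{p,I}\in[0,\infty]$. For any array $c$ with entries in $[0,\infty]$, define
$$v_p^0=0,\qquad v_p^{t+1}=\min_I\big(c_{p,I}+v^t_{i_1}+\dots+v^t_{i_d}\big),\qquad \gamma_t(c)=d^{-t}\min_pv_p^t.$$
The sequence $\gamma_t$ is nondecreasing. Call its limit $\gamma$. Each row of $A$ has $n^d$ entries, so induction gives
$$e^{-v_p^t}\le f^t(\mathbf 1)_p\le n^{d+\dots+d^t}e^{-v_p^t}.$$
Therefore
$$\gamma_t-2\log n\le\log r_t\le\gamma_t,\qquad \gamma-2\log n\le\log\Gamma\le\gamma.\tag{4}$$

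We claim that $\gamma$ is continuous, with values in $[0,\infty]$, on the compact space of all arrays. It is lower semicontinuous because it is a supremum of continuous functions. It is also monotone, and adding $\delta>0$ to all entries increases it by at most $\delta$. Every array near $c$ is at most $c+\delta$ entrywise, so $\gamma$ is upper semicontinuous as well.

Next, define the continuous function
$$\beta(c)=\min_{\emptyset\ne S\subseteq[n]}\ \max_{p\in S}\ \min_{I\in S^d}c_{p,I}.$$
We show that
$$\gamma\le\beta\le d^n\gamma_n\le d^n\gamma.\tag{5}$$
For a minimizing $S$ and $p\in S$, induction gives $v_p^t\le\beta(1+d+\dots+d^{t-1})$. This proves the first inequality. For the second, let $\lambda=d^n\gamma_n$, $S_0=[n]$, and
$$S_{t+1}=\{p:\ c_{p,I}\le\lambda\text{ for some }I\in S_t^d\}.$$
These sets decrease, and $v_p^t\le\lambda$ implies $p\in S_t$. Thus $S_n\ne\emptyset$, so $S_t=S_{t+1}\neq\emptyset$ for some $t<n$. This set shows that $\beta\le\lambda$.

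By Dini's theorem, there is $t$ with $\gamma-\gamma_t\le\varepsilon d^{-n}$ on the compact set $\{\beta=1\}$. All three functions are positively homogeneous. Together with (5), this gives
$$\gamma-\gamma_t\le\varepsilon d^{-n}\beta\le\varepsilon\gamma\qquad\text{whenever }\beta<\infty.$$
In our case $\beta<\infty$, because $A$ has no zero row. Hence $r<\infty$, and (4) gives $\log(r/r_t)\le\varepsilon\log\Gamma+4\log n$. This is part 1.

For part 2, take $t=t(n,d,1/D)$ and $w=e^\beta$. Before normalization, $w$ is the quotient of $\Delta$ by an entry of $A$. By (4) and (5),
$$\Gamma\le w\le(n^2\Gamma)^{d^n}.$$
Let $R=r_0w^{j/D}$, where $j\in\{0,\dots,D\}$ is the largest index for which $R\le r_t$. Then $R$ is algebraic, and $R^D=\Delta^{-D/(d-1)}w^j$ is one of finitely many rational functions of $A$. So $R$ has degree at most $D$. Finally $r_t/R\le w^{1/D}$, and part 1 gives the stated bound. ∎

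We now show that the exponent in part 1 cannot be zero, and that the order $1/D$ in part 2 is optimal.

**Theorem 2.** *Let $n,d\ge2$, and let $R$ be an explicit estimate on the systems (3) with positive entries.*

1. *There are $\varepsilon>0$ and a family of positive tensors along which $\Gamma\to\infty$ and $R\le r\,\Gamma^{-\varepsilon}$.*
2. *If $R$ is algebraic of degree at most $D$, such a family exists for every $0<\varepsilon<(d-1)/D$.*

*Proof.* For $b\ge1$ and $\tau>0$, put $\sigma=b^{-\tau}$. Let $M$ be the $n\times n$ matrix whose first row is $\ell=(1,\sigma,\dots,\sigma)$ and whose other entries all equal $b$. Consider
$$f(x)=(\ell x)^{d-1}Mx,\qquad A_{p,I}=M_{pi_1}\ell_{i_2}\cdots\ell_{i_d}>0.\tag{6}$$
Since $nb\le\Delta\le n^db$, we have $r_0\asymp b^{-1/(d-1)}$.

Write $M^j\mathbf 1=(p_j,q_j,\dots,q_j)^\top$. Then
$$p_{j+1}=p_j+(n-1)\sigma q_j,\qquad q_{j+1}=b\,(p_j+(n-1)q_j).$$
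It follows that $p_j\le q_j$ and $b^j\le q_j\le(nb)^j$. Summing the first recursion gives
$$\max(1,\sigma b^j)\le p_{j+1}\le n^{j+1}\max(1,\sigma b^j).$$
Furthermore, $f^t(\mathbf 1)=\alpha_tM^t\mathbf 1$, where $\alpha_0=1$ and $\alpha_{t+1}=\alpha_t^d\,p_{t+1}^{d-1}$. By Theorem 1,
$$-\log r=(d-1)\sum_{j\ge0}d^{-j-1}\log p_{j+1}.\tag{7}$$
Since $(d-1)\sum_{j\ge0}(j+1)d^{-j-1}\le2$, we obtain
$$n^{-2}b^{-g(\tau)}\le r\le b^{-g(\tau)},\qquad g(\tau)=(d-1)\sum_{j\ge0}d^{-j-1}\max(0,j-\tau).\tag{8}$$
The function $g$ interpolates linearly between the values $g(m)=d^{-m}/(d-1)$, $m=0,1,2,\dots$. It has a corner at every positive integer. For fixed $\tau>0$ and $b\to\infty$, we have $\Gamma\to\infty$ and eventually $\Gamma\le b^{1/(d-1)}$.

For part 1, we may replace $R$ by $\max(R,r_0)$. By Lemma 1, the limit
$$g_R(\tau)=-\lim_{b\to\infty}\frac{\log R}{\log b}$$
along (6) exists and is definable in an o-minimal structure. It is finite, and $g_R\ge g$ by (8). Since $g_R$ is differentiable outside a finite set, it differs from $g$. So $g_R(\tau)>g(\tau)$ for some $\tau$. For this $\tau$ we have $r/R=b^{g_R(\tau)-g(\tau)+o(1)}$, which proves part 1.

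For part 2, take $\tau=m$ to be a positive integer. Multiply each entry of (6) by its own constant in $[1,2]$. Choose these constants so that, at $b=1$, no $P_l$ has a vanishing leading coefficient in $y$. By monotonicity and scaling, $r$ and $r_0$ change by a factor of at most two.

Each $P_l$ now becomes a nonzero polynomial in $y$ whose coefficients are Laurent polynomials in $b$. Suppose that $b$ is large and $R>0$. In the equation $P_l(A,R)=0$, grouped by powers of $R$, the two largest terms agree in modulus up to a factor $D$. Hence $R^j\asymp b^e$, where $1\le j\le D$ and $e$ belongs to a fixed finite set of integers. Since $R\le r\to0$, we must have $e\le-1$ for large $b$. Consequently $R=O(b^{-1/D})$, while $r\asymp b^{-g(m)}$. It remains to choose $m$ with $(d-1)(1/D-g(m))>\varepsilon$. ∎

**Remark 1.** Theorem 2 needs directed hyperedges. Let $A\ne0$ be supersymmetric, and let $\lambda$ be the largest modulus of a Z-eigenvalue. Banach's theorem on symmetric multilinear forms gives $\|Ax^d\|_2\le\lambda\|x\|_2^d$. A corresponding eigenvector of length $\lambda^{-1/(d-1)}$ satisfies $f(x)=\pm x$. Thus
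$$n^{-1/2}\lambda^{-1/(d-1)}\le r\le\lambda^{-1/(d-1)}.$$
Compare [2] for the orthogonally decomposable case.

**Remark 2.** Series such as (7) are familiar as escape rates of degenerate homogeneous maps [15], and logarithmic limits of definable sets are studied in [16]. What (6) adds is a family of positive tensors whose logarithmic limit has infinitely many corners.

## IV. Explicit estimates on non-uniform hypergraphs

By Theorem 1, a large value of $\Gamma$ in (3) can always be turned into a large certified improvement. This fails once pairwise terms are present. We consider
$$x^+=A_2x^2+A_1x.\tag{9}$$
We say that an estimate $R$ on $\mathcal C$ *guarantees no improvement* if, for all $\varepsilon,K>0$, some $A\in\mathcal C$ has $r_0(A)<\infty$ and
$$R(A)\le(1+\varepsilon)\,r_0(A),\qquad r(A)\ge K\,r_0(A).$$
To prove this, it suffices to find, for all $\varepsilon\in(0,1)$ and $K\ge2$, a system in $\mathcal C$ with
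$$R\le1+\varepsilon,\qquad r\ge K,\qquad |r_0-1|\le\varepsilon.\tag{10}$$

Our first example perturbs a discrete-time version of the vector field in [8].

**Theorem 3.** *Let $n\ge2$. Every algebraic estimate on the admissible systems (9) with positive entries guarantees no improvement.*

*Proof.* For $0<h<1/2$, consider
$$x_1^+=(1-h)x_1,\qquad x_2^+=x_1x_2,\qquad x_p^+=0\quad(p>2).\tag{11}$$
All trajectories converge to the origin, since $x_2(t)=x_2(0)x_1(0)^t(1-h)^{t(t-1)/2}$. Represent each monomial by one tensor entry, and then add $\eta\in(0,h/n)$ to every entry of $A_1$ and $A_2$. The resulting system $A(h,\eta)$ is positive and admissible. For fixed $h$ and $\eta\to0$, Lemma 2 gives $r\to\infty$, and (2) gives $r_0\to1$.

Start $A(h,\eta)$ at $e^\lambda\mathbf 1$ with $\lambda>0$. Then $x_1(t)\ge e^{\lambda-2ht}$, and so $\log x_2(t)\ge t\lambda-ht(t-1)$. At $t=\lceil\lambda/(2h)\rceil$ this is at least $\lambda^2/(4h)$. Since $x_2^+\ge\eta x_2^2$, a trajectory that reaches $x_2\ge1/\eta$ keeps this inequality forever. Therefore
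$$\log r\le2\sqrt{h\log(1/\eta)}.\tag{12}$$

Let $\varphi(h)$ be the supremum of those $\eta\in(0,h/n)$ for which $R(A(h,\eta))>1+\varepsilon$, with $\varphi(h)=0$ if there are none. This function is semialgebraic. By (12),
$$\varphi(h)\le\exp\big(-\log^2(1+\varepsilon)/(4h)\big).$$
Lemma 1 forces $\varphi(h)=0$ for all small $h$. Fix such an $h$. Then (10) holds for all sufficiently small $\eta$. ∎

This argument uses the fact that algebraic formulas cannot express exponentially small thresholds, so it does not apply to formulas containing $\exp$. Our main result covers these formulas too.

**Theorem 4.** *Let $n\ge6$. Every explicit estimate on the admissible systems (9) with nonzero real entries guarantees no improvement.*

The construction has three parts. Two nodes produce a short pulse that can be very large. Two more nodes rotate this pulse, so that the states reached from a large cube stay near a spiral surface. The last two nodes form a detector, which diverges if the state comes close to a prescribed line. As the line moves, it alternately meets and misses the spiral, and a definable estimate can follow only a bounded number of these alternations. The conflict between rotation and o-minimality has also been used to study invariants of linear loops [17].

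The first four nodes discretize the following equation for $\xi=(s,a,u,v)$, which we write as $\dot\xi=F(\xi)$:
$$\dot s=-s,\qquad \dot a=L(s-1)a,\qquad \dot u=-3u-v+a,\qquad \dot v=u-3v.\tag{13}$$

**Lemma 3.** *Let $K\ge2$, $\varepsilon\in(0,1)$ and $N\ge1$, and let $\Lambda_\theta$ be the line $\{s=\theta,\ u=4K,\ v=0\}$. There are $L\ge1$ and $1>\theta_1>\dots>\theta_{2N}>0$ such that:*

1. *for odd $j$, some forward solution of (13) starting in $Q_{1+\varepsilon}$ meets $\Lambda_{\theta_j}$;*
2. *for even $j$, no forward solution starting in $Q_K$ meets $\Lambda_{\theta_j}$.*

*Moreover, the solutions starting in $Q_K$ converge uniformly to the origin.*

*Proof.* With $\zeta=u+\mathrm iv$, we have $\dot\zeta=(-3+\mathrm i)\zeta+a$. Solutions starting in $Q_K$ satisfy $|s(t)|\le Ke^{-t}$ and $|a(t)|\le Ke^{LK-Lt}$, which gives uniform convergence. If $s(0)\le1$, then $|a|\le K$ at all times. Hence $|\zeta|\le\sqrt2K+K/3<4K$, and the solution meets no $\Lambda_\theta$.

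Suppose now that $1<s(0)\le K$. Shift time so that $s=e^{-\tau}$. The initial time becomes some $\tau_0\in[-\log K,0)$. Put $\phi(\tau)=e^{-\tau}-1+\tau$. Then $a=ce^{-L\phi(\tau)}$ for a real constant $c$, and
$$\zeta(\tau)=e^{(-3+\mathrm i)(\tau-\tau_0)}\zeta(\tau_0)+c\,e^{(-3+\mathrm i)\tau}J,\qquad J=\int_{\tau_0}^{\tau}e^{(3-\mathrm i)\omega}e^{-L\phi(\omega)}\,d\omega.\tag{14}$$

Let $T=2\pi(N+1)$ and $1\le\tau\le T$. Since $\phi(\omega)\le\omega^2/2$ for $\omega\ge0$,
$$\int_{\tau_0}^\tau e^{-L\phi(\omega)}\,d\omega\ge e^{-1/2}L^{-1/2}.$$
On the other hand, $\phi$ is positive away from zero. Outside any neighborhood of zero, the weight $e^{-L\phi}$ is therefore exponentially small in $L$. Hence $J/\int_{\tau_0}^\tau e^{-L\phi}\to1$ as $L\to\infty$, uniformly in $\tau_0$ and $\tau$. Fix $L$ so large that, for all these $\tau_0$ and $\tau$,
$$|\arg J|<\frac\pi6,\qquad |J|\ge\frac1{2\sqrt L},\qquad 8K\sqrt L\,e^{3T-L\phi(-\log(1+\varepsilon))}\le1.\tag{15}$$

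Let $l\in\{1,\dots,N\}$. Take $\tau_0=-\log(1+\varepsilon)$ and $\zeta(\tau_0)=0$. By the intermediate value theorem, there is a time $\tau_{2l-1}$ within $\pi/6$ of $2\pi l$ at which $\tau+\arg J=2\pi l$. Choose $c=4Ke^{3\tau_{2l-1}}/|J|$, with $J$ evaluated at that time. Then $\zeta(\tau_{2l-1})=4K$, and $0<a(\tau_0)\le1$ by (15). This proves part 1 with $\theta_{2l-1}=e^{-\tau_{2l-1}}$.

Finally, put $\tau_{2l}=2\pi l+\pi/2$ and $\theta_{2l}=e^{-\tau_{2l}}$. A solution with $1<s(0)\le K$ can meet $\Lambda_{\theta_{2l}}$ only at time $\tau_{2l}$. At that time, the second term in (14) lies on a line through zero that makes an angle of at least $\pi/3$ with the real axis. Its distance from $4K$ is thus at least $2\sqrt3K$. The first term has modulus at most $\sqrt2K$, so $\zeta(\tau_{2l})\ne4K$. This proves part 2. ∎

*Proof of Theorem 4.* Fix $R$, $\varepsilon\in(0,1)$ and $K\ge2$.

*Step 1: the family.* For $\theta\in(0,1)$, let
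$$q_\theta(\xi)=\frac{(s-\theta)^2+(u-4K)^2+v^2}{\theta^2+16K^2}.$$
This function vanishes exactly on $\Lambda_\theta$, and $q_\theta(0)=1$. Consider the six-node system
$$\begin{aligned}\xi^+&=\xi+hF(\xi),\\ w^+&=1-q_\theta(\xi),\\ z^+&=z+\delta\big((w-1)z+\eta(s+z^2)\big).\end{aligned}\tag{16}$$
Any further nodes obey $x_p^+=0$. The system has the form (9), and we represent each monomial by one tensor entry.

For $0<h<1/(L+3)$ and $\delta,\eta\in(0,1)$, the system is admissible. The ratios in (2) are as follows:

- They are infinite for $s$, $u$, $v$ and any further nodes.
- The ratio equals $1$ for $a$.
- The ratio exceeds $1$ for $w$, whose absolute coefficients sum to at most $(8K+5)/(16K^2)<1$.
- The ratio equals $(1-\eta)/(1+\eta)$ for $z$.

Thus $r_0=(1-\eta)/(1+\eta)$.

Let $A(\theta)$ be obtained from (16) by adding $\nu$ to every entry of both tensors. Let $\mathcal C$ be the class in the theorem. The entries of $A(\theta)$ are rational functions of $(\theta,L,h,\delta,\eta,\nu)$. By Lemma 1, there is $N$ such that the set
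$$\Theta=\{\theta\in(0,1):\ A(\theta)\in\mathcal C,\ R(A(\theta))>1+\varepsilon\}$$
has fewer than $N$ components for all values of $(L,h,\delta,\eta,\nu)$. Apply Lemma 3 with this $N$ to fix $L$ and $\theta_1,\dots,\theta_{2N}$. We next choose $\delta$, $\eta$, $h$ and $\nu$, in that order. Until Step 5 we take $\nu=0$.

*Step 2: bounds independent of $h$.* The union of the solutions of (13) starting in $Q_K$ is compact, and it misses $\Lambda_{\theta_j}$ for even $j$. At some common time, all these solutions lie in $Q_{1/4}$. Up to that time, the Euler trajectories converge uniformly to them as $h\to0$. Afterwards, for small $h$, the Euler trajectories stay in $Q_{1/2}$ and converge to zero, because the $\xi$-subsystem has row-sum radius $1$. Also, $q_\theta\ge1/2$ on $Q_{1/2}$.

It follows that there are constants $0<q_-\le q_+$ such that, for all small $h$, every Euler trajectory starting in $Q_K$ converges to zero and satisfies
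$$q_{\theta_j}\le q_+\ \text{ for all }j,\qquad q_{\theta_j}\ge q_-\ \text{ for even }j.$$
Fix
$$\delta=\frac1{q_++2K+2},\qquad 0<\eta\le\min\Big\{\frac\varepsilon3,\ \frac{q_-}{1+4K}\Big\}.$$
For $t\ge1$, the last equation of (16) becomes
$$z(t+1)=\big(1-\delta q_\theta(\xi(t-1))\big)z(t)+\delta\eta\big(s(t)+z(t)^2\big).\tag{17}$$
For $\theta=\theta_j$, the coefficient $1-\delta q_\theta$ is nonnegative along these trajectories.

*Step 3: for even $j$, the cube $Q_K$ is attracted.* Let $\theta=\theta_j$, and start anywhere in $Q_K$. Then $|z(1)|\le K+\delta K(2K+2)\le2K$. If $t\ge1$ and $|z(t)|\le2K$, then (17) gives
$$|z(t+1)|\le2K(1-\delta q_-)+\delta\eta(K+4K^2)\le2K.$$
So $|z|\le2K$ at all times. Since $2K\eta\le q_-/2$, we also get
$$|z(t+1)|\le(1-\delta q_-/2)\,|z(t)|+\delta\eta|s(t)|.$$
As $\xi\to0$, we conclude that $z\to0$ and $w\to0$.

*Step 4: for odd $j$, a point of $Q_{1+\varepsilon}$ escapes.* Let $\theta=\theta_j$. Start $\xi$ as in part 1 of Lemma 3, with all other coordinates zero. Then $s(t)>0$, and $z(t)\ge0$ by (16) and (17).

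The solution of (13) meets $\Lambda_\theta$. On some compact time interval of positive length, it therefore satisfies
$$s>\theta/2,\qquad q_\theta<\eta\sqrt{\theta/2}.$$
The Euler trajectory satisfies these inequalities for a number of consecutive steps that tends to infinity as $h\to0$. If $t-1$ and $t$ are such steps, then
$$q_\theta(\xi(t-1))\,z(t)\le\eta\sqrt{s(t)}\,z(t)\le\tfrac\eta2\big(s(t)+z(t)^2\big).$$
By (17), $z(t+1)\ge z(t)+\delta\eta\theta/4$. For small $h$, the variable $z$ thus exceeds $2q_+/\eta$ at some time. From then on, (17) gives $z^+\ge z+\delta\eta z^2/2$. Hence $z\to\infty$, while all other coordinates stay bounded.

Fix $h$ small enough for Steps 2–4 to hold for all $j$.

*Step 5: removing the zero entries.* Let $x'$ collect the coordinates other than $z$. For $\mu\in(0,1)$, put
$$E=\{z>\mu^{-2},\ \|x'\|<\mu z\}.$$
In (16), the update of $x'$ does not involve $z$. Hence there is $C$, independent of $\mu$, such that for $0\le\nu\le\mu^2$ all the systems $A(\theta_j)$ satisfy
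$$\|x'^+\|\le C\mu^2z^2,\qquad z^+\ge(\delta\eta-C\mu)z^2\qquad\text{on }E.$$
Fix $\mu$ so small that $C\mu<\delta\eta/2$ and $\mu^2<\delta\eta/2$. Then $z^+>z$ and $\|x'^+\|<\mu z^+$ on $E$, so $E$ is forward invariant.

The trajectories of Step 4 enter the open set $E$ in finite time, so they still do for small $\nu>0$. By Lemma 2, the conclusion of Step 3 also persists. Thus, for small $\nu>0$, every $A(\theta_j)$ is admissible, has no zero entry, and satisfies $|r_0-1|\le\varepsilon$. Moreover,
$$r(A(\theta_j))\le1+\varepsilon\ \text{ for odd }j,\qquad r(A(\theta_j))\ge K\ \text{ for even }j.$$

*Step 6: counting components.* Since $R\le r$, no $\theta_j$ with odd $j$ belongs to $\Theta$. If all $\theta_j$ with even $j$ did, then $\Theta$ would have at least $N$ components. Hence $\theta_j\notin\Theta$ for some even $j$, and $A(\theta_j)$ satisfies (10). ∎

**Remark 3.** The factor $1+\varepsilon$ cannot be replaced by a number below $1$, because $r_0$ is itself an algebraic estimate. All tensors in Theorems 3 and 4 are irreducible, so [1, Corollary 1] applies to every example.

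The theorems also apply to optimized Lyapunov functions. A *template* is a definable function $V(x,\vartheta)$, continuous in $x$, with parameters $\vartheta\in\mathbb R^m$. It *certifies* $Q_\rho$ if, for some $\vartheta$, the set $\Omega=\{x:V(x,\vartheta)\le1\}$ is bounded and contains $Q_\rho$, and $V(f(x),\vartheta)<V(x,\vartheta)$ on $\Omega\setminus\{0\}$.

**Corollary 1.** *Fix a template on $\mathbb R^6$ and $\varepsilon,K>0$. There is an admissible system (9) with irreducible tensors and $r\ge Kr_0$ for which the template certifies no cube of radius greater than $(1+\varepsilon)r_0$. For a semialgebraic template on $\mathbb R^2$, the same holds with a two-node system that has positive weights.*

*Proof.* Certified cubes are attracted, by the invariance principle. The supremum of the certified radii, taken to be zero if there are none, is therefore an estimate. It is definable in the same structure as $V$, so Theorem 4 or Theorem 3 applies. ∎

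Templates include polynomials of any fixed degree, polyhedral functions with a fixed number of facets, and ReLU or tanh networks of any fixed architecture. The corollary holds even if the parameters are optimized globally and the decrease condition is checked exactly.

## V. Numerical examples and discussion

Take (6) with $n=d=2$, $b=2^{32}$ and $\tau=3$. By (8), $2^{-6}\le r\le2^{-4}$, whereas $2^{-34}<r_0<2^{-33}$.

The Perron-Z box of [1, Theorem 1] is narrower still. Its corner $x^*$ is a positive fixed point, and hence an eigenvector of $M$ with eigenvalue $\mu\ge b$. The relations $\mu\,\ell x^*=1$ and $\ell x^*=\mu x_1^*$ give $x_1^*=\mu^{-2}\le2^{-64}$.

In contrast, (7) and $q_7\le2^{231}$ give $r/r_7\le2^{(34+231)/128}<5$. Seven steps therefore recover the radius within a factor of five. By Theorem 2, no fixed number of steps does so for all $b$ and $\tau$.

Next, take the two-node system of Theorem 3 with $h=10^{-4}$. For $\eta=0$, the origin attracts the whole plane. For $\eta=10^{-20}$, inequality (12) gives $r<1.15$. Thus a change in the twentieth decimal place of the weights brings an infinite radius to within about 15% of $r_0$.

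The proofs of Theorems 3 and 4 use rows of $|A_1|$ whose sums are close to one, as occurs with short sampling periods. An unbounded gap for algebraic estimates does not need this. For any fixed $h\in(0,1/2)$, the bound on $r$ in (12) grows more slowly than every positive power of $1/\eta$. By Lemma 1, every algebraic estimate then stays bounded as $\eta\to0$, although $r\to\infty$.

Finally, the lower bounds concern fixed formulas and templates. They do not exclude procedures whose degree, size or number of iterations grows with the weights.

## VI. Conclusions

For nonnegative irreducible tensors on uniform hypergraphs of fixed size and order, algebraic estimates of degree $D$ reduce the conservatism $\Gamma$ of the row-sum rule to $\Gamma^{\Theta(1/D)}$ in the worst case, and no explicit estimate reduces it to a constant. For signed quadratic systems on non-uniform hypergraphs with at least six nodes, no explicit estimate guarantees an improvement by any fixed factor greater than one. For algebraic estimates, this already happens with two nodes and positive weights. We leave open whether Theorem 1 has an analogue for signed tensors, and whether Theorem 4 holds with positive weights.

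## References

[1] S. Cui, G. Zhang, H. Jardón-Kojakhmetov, and M. Cao, "On discrete-time polynomial dynamical systems on hypergraphs," arXiv:2403.03416, 2024.

[2] C. Chen, "On the stability of multilinear dynamical systems," arXiv:2105.01041, 2021.

[3] S. Cui, Q. Zhao, G. Li, H. Jardón-Kojakhmetov, and M. Cao, "Linear feedback controller for homogeneous polynomial systems," arXiv:2604.08721, 2026.

[4] S. Cui, G. Zhang, H. Jardón-Kojakhmetov, and M. Cao, "Tensor-algebraic framework for nonlinear control: Spectral stability analysis and controller design of polynomial systems," arXiv:2611.20679, 2026.

[5] P. A. Parrilo and A. Jadbabaie, "Approximation of the joint spectral radius using sum of squares," *Linear Algebra Appl.*, vol. 428, 2008.

[6] V. S. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Autom. Remote Control*, vol. 51, 1990.

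[7] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

[8] A. A. Ahmadi, M. Krstic, and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proc. IEEE Conf. Decision and Control*, 2011.

[9] Y. Zhao, T. Zhao, and T. Gan, "Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[10] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[11] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[12] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[13] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, vol. 508, 1999.

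[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] L. DeMarco, "Iteration at the boundary of the space of rational maps," *Duke Math. J.*, vol. 130, 2005.

[16] D. Alessandrini, "Logarithmic limit sets of real semi-algebraic sets," *Adv. Geom.*, vol. 13, 2013.

[17] S. Almagor, D. Chistikov, J. Ouaknine, and J. Worrell, "O-minimal invariants for linear loops," in *Proc. ICALP*, 2018.
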